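# The Value of Lookahead for Scheduling Stochastically Generated Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When tasks generate subtasks at random, an offline scheduler needs far less space than an online one. We ask how much of this advantage is recovered by seeing $d$ generations below each waiting task. Consider a subcritical task system in which some type can generate two tasks of its own strongly connected component, and let $\lambda$ be the largest spectral radius of such a component. We show that the least achievable probability of needing space $k$ decays exponentially in $k$ with base $\Theta(d^2\lambda^{4d})$. Depth-first schedulers achieve only the square root, $\Theta(d\lambda^{2d})$. For irreducible subcritical systems we give bounds that are uniform in $d$ and $k$, using schedulers that ignore types and probabilities. For irreducible critical systems and $C\log\log k\le d\le\sqrt k$, the least probability is $\Theta(1/(dk\log k))$, against $\Theta(1/(dk))$ for depth-first schedulers.

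## 1 Introduction

We consider a processor that works off a pool of tasks, where executing a task creates at most two new tasks at random. The model is due to Brázdil, Esparza, Kiefer and Luttenberger [4]. Every task has one of finitely many types, which determines the distribution of its children. The simplest example is
$$X\xrightarrow{\,p\,}\langle X,X\rangle,\qquad X\xrightarrow{1-p}\emptyset .$$
It is *subcritical* for $p<1/2$ and *critical* for $p=1/2$. A scheduler $\sigma$ decides which task runs next, and its *completion space* $S^\sigma$ is the largest size that the pool reaches.

Two extremes are compared in [4]. An online scheduler knows nothing about the future, while an offline scheduler is told the whole tree of tasks by an oracle. In the subcritical example, $\Pr[S^\sigma\ge k]$ is exponentially small online and doubly exponentially small offline. In the critical example it has order $1/k$ online and order $2^{-k}$ offline.

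An oracle implemented by inspecting or simulating code can only look a bounded distance ahead. This raises a question that does not seem to have been asked: *what are $d$ generations of lookahead worth, and how should they be used?*

Our main result (Section 3.1) concerns subcritical systems that are *irreducible*, meaning that all types reach each other and some rule has two children. Let $\lambda$ be the spectral radius of the mean matrix. A task has descendants $d$ generations later with probability of order $\lambda^d$, so one might expect each unit of space to reduce the overflow probability by this factor. The correct factor is $\Theta(d^2\lambda^{4d})$. It is attained by a scheduler that looks only at the shape of the visible tree.

The optimal offline scheduler is depth-first. With bounded lookahead, however, the best depth-first scheduler achieves only the factor $\Theta(d\lambda^{2d})$ (Section 3.2). Section 3.3 extends both decay rates to reducible systems.

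For irreducible critical systems (Section 4) the gain is much smaller. In the range $C\log\log k\le d\le\sqrt k$, lookahead improves the online tail $1/k$ by a factor $\Theta(d\log k)$, and by $\Theta(d)$ for depth-first schedulers.

*Related work.* The closest work is [4]. A scheduler with lookahead $d$ can be viewed as an online scheduler for a system whose types are trees of height at most $d$. The online bounds of [4] can be applied to that system, but they involve vectors of dimension doubly exponential in $d$ and do not exhibit the dependence on $d$. We use the offline results of [4], and in Section 4 we adapt its martingale.

The offline space is the Horton–Strahler number, studied for branching processes in [3, 8]. Lookahead has been analysed for online algorithms [1], for finding cheap paths in random trees [7], and for admission control in queues [11]. These works optimize other quantities. Among our tools, Lemma 2.3 is an elementary many-to-few estimate (cf. [6]), and the deep nodes of Section 3 form an erased tree in the sense of Neveu [10].

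*Structure of the paper.* Section 2 defines lookahead and collects basic estimates. Sections 3 and 4 treat subcritical and critical systems, and Section 5 concludes. The appendix contains the full proofs of the theorems.

## 2 Preliminaries

A *task system* $\Delta$ has a finite set of types, an initial type $X_0$, and for each type a probability distribution on multisets of at most two types. Starting from a type $X$ and applying these rules independently gives a random ordered *family tree* $t$, called an *$X$-tree*. We write $\Pr_X$ and $\mathbb E_X$, omitting the subscript for $X_0$. As in [4], we assume that every type is reachable from $X_0$ and that all family trees are almost surely finite.

The children of a node $v$ are $v0$ and $v1$, when present, and its subtree is $t_v$. A node counts as its own ancestor and descendant. We abbreviate "last common ancestor" to *lca*.

Let $M_{XY}$ be the expected number of $Y$-children of an $X$-task, and let $\lambda\le1$ be the spectral radius of $M$. The system is *subcritical* if $\lambda<1$ and *critical* otherwise. It is *irreducible* if every type reaches every type and some rule has two children. The letters $c,C$ denote positive constants that depend only on $\Delta$ and may change between occurrences. We write $\log$ for $\log_2$.

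*Schedulers.* The first pool $s_1$ consists of the root. In step $i$ the scheduler executes a task of $s_i$, and $s_{i+1}$ is obtained by replacing that task with its children. We put $S^\sigma=\max_i|s_i|$. A scheduler is *depth-first* if, after executing a node, it executes all descendants of that node before any other task. It may choose the order of two siblings adaptively. Let $S^{op}(t)$ be the least space over all execution orders of $t$.

**Proposition 2.1 ([4]).** *A leaf has $S^{op}=1$. A node with one child has the value of that child. A node with two children has the larger of their values, plus one if the values are equal. The optimum is attained by a depth-first order. If $\Delta$ is subcritical, then $\Pr_X[S^{op}\ge j]\le Ce^{-c2^j}$ for all $X$ and $j$.*

**Definition 2.2.** A scheduler has *lookahead $d$* if its choice in step $i$ depends only on $s_1,\dots,s_i$ and on the nodes, with their types, at distance at most $d$ below a node of $s_1\cup\dots\cup s_i$. Let $P_d(k)$ be the infimum of $\Pr[S^\sigma\ge k]$ over these schedulers, and let $P_d^{df}(k)$ be the infimum over the depth-first ones.

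Lookahead $0$ means online, and from now on $d\ge1$. The infima allow schedulers tailored to $k$. Lower bounds extend to randomized schedulers by conditioning on their coins. The *horizon* $H(v)$ is the set of descendants of $v$ at distance exactly $d$.

*Patterns.* For the rest of this section let $\Delta$ be irreducible. By Perron–Frobenius theory we can fix a vector $u$ with $Mu=\lambda u$ and $1\le u_X\le U$ for all $X$. Put $K=U^2/\lambda^2$.

A *pattern* is a finite ordered tree with at most two children per node. Its *branch points* are the nodes with two children. A *copy* of the pattern in $t$ is an ancestor-closed set of nodes isomorphic to it as an ordered tree. An only child in the pattern may correspond to either child in $t$.

**Lemma 2.3.** *Let a pattern have $e$ edges and $b$ branch points. For each leaf $a$, let $\mathcal E_a$ be a set of trees that has probability at most $p_a$ under every type. In an $X$-tree, the expected number of copies for which the subtree at each leaf $a$ lies in $\mathcal E_a$ is at most $u_XK^b\lambda^e\prod_ap_a$.*

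*Proof.* Use induction on the pattern. A single node is covered by $u_X\ge1$, and a root with one child by $Mu=\lambda u$. For a root with two children, independence gives the bound $U^2K^{b-1}\lambda^{e-2}\prod_a p_a=K^b\lambda^e\prod_a p_a$. ∎

Fix a rule $A\to\langle B,B'\rangle$.

**Lemma 2.4.** *There is $g_0\ge1$ such that $(M^{g_0-1})_{BA}$ and $(M^{g_0-1})_{B'A}$ are positive and $(M^n)_{AA}\ge c\lambda^n$ for all multiples $n\ge0$ of $g_0$. Moreover, $\Pr_X[S^{op}\ge j]\ge e^{-C2^j}$ for all $X$ and $j\geq1$.*

*Proof.* In the graph of $M$, take closed walks starting with the edges $A\to B$ and $A\to B'$, and let $g_0$ be the product of their lengths. The number $(M^n)_{AA}/\lambda^n$ is a return probability of the irreducible Markov chain with transition probabilities $M_{XY}u_Y/(\lambda u_X)$. Along the multiples of $g_0$ it is positive and has a positive limit.

Both $B$ and $B'$ reach $A$. So $a_j=\Pr_A[S^{op}\ge j]$ satisfies $a_1=1$ and $a_{j+1}\ge ca_j^2$. The last claim follows, because every type reaches $A$. ∎

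## 3 Subcritical Systems

### 3.1 Tail Bounds for Schedulers with Lookahead

Call a node $v$ *shallow* if $H(v)=\emptyset$, and *deep* otherwise. The whole subtree of a shallow task is visible to the scheduler. Call $v$ a *fork* if it has two children and both have descendants in $H(v)$. In particular, a node with two deep children is a fork.

For a fork $v$ and $i\in\{0,1\}$, the *arm* $\ell_i(v)\in\{1,\dots,d\}$ is the distance from $v$ to the lca of all nodes of $H(v)$ that descend from $vi$. The *span* of $v$ is $\mathrm{sp}(v)=\ell_0(v)+\ell_1(v)$.

The *longest-span scheduler* works in rounds. Each round applies the first applicable rule, with ties broken lexicographically.

1. Choose a shallow task and execute its whole subtree in an optimal offline order.
2. Execute a task that is not a fork.
3. Execute a fork of maximal span.

**Theorem 3.1.** *Let $\Delta$ be irreducible and subcritical. There is $C$ such that, for all positive integers $d,k$ with $m:=k-\log d\ge1$,*
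$$C^{-d}\left(\frac{d^2\lambda^{4d}}{C}\right)^{m+\log m}\ \le\ P_d(k)\ \le\ C^d\left(Cd^2\lambda^{4d}\right)^m .$$
*The longest-span scheduler satisfies the upper bound.*

*Proof sketch.* By Lemma 2.3, each edge of a pattern that witnesses an overflow costs a factor $\lambda$. A waiting fork $y$ contributes $4d-\mathrm{sp}(y)$ edges, and an executed fork $x$ contributes at least $\mathrm{sp}(x)$. Rule 3 lets us pair all but two waiting forks with executed forks of at least the same span. Each pair therefore costs $\lambda^{4d}$. The ways of splitting the two spans into arms give the factor $d^2$.

For the lower bound we maintain forks with span about $3d/2$. Whenever the scheduler executes one, it is replaced by two of the same kind with probability at least $cd^2\lambda^{4d}$. ∎

In particular, $\ln P_d(k)\sim4dm\ln\lambda$ whenever $d$ and $m$ both tend to infinity. The theorem also tells us how much lookahead is needed to replace the oracle.

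**Corollary 3.2.** *Let $\Delta$ be irreducible and subcritical, and let $k\to\infty$. If $d\ge C2^k$ for a sufficiently large $C$, then $P_d(k)\sim\Pr[S^{op}\ge k]=e^{-\Theta(2^k)}$. If $d=o(2^k)$, then $P_d(k)=e^{-o(2^k)}$.*

*Proof.* The longest-span scheduler is optimal unless the root is deep, which has probability at most $U\lambda^d$. With Proposition 2.1 and Lemma 2.4 this gives the first claim. For the second, Theorem 3.1 gives $\ln(1/P_d(k))\le Cdm=C2^km2^{-m}$, and $m\to\infty$. ∎

### 3.2 Tail Bounds for Depth-first Schedulers

The *longer-arm scheduler* executes shallow subtrees in an optimal depth-first order. After a fork it continues with the child on the side of the longer arm, taking the left child in a tie. After any other deep node with two children it continues with a shallow child.

**Theorem 3.3.** *Let $\Delta$ be irreducible and subcritical. There is $C$ such that, for all positive integers $d,k$ with $m:=k-\log d\ge1$,*
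$$C^{-d}\left(\frac{d\lambda^{2d}}{C}\right)^{m}\ \le\ P^{df}_d(k)\ \le\ C^d\left(Cd\lambda^{2d}\right)^m .$$
*The longer-arm scheduler satisfies the upper bound.*

*Proof sketch.* A waiting child on an arm of length $a$ contributes $2d-a$ edges. On the other side, the next fork is at least $a$ edges away. Forks with two equal arms give the lower bound. ∎

**Example 3.4.** The system in the introduction, with $p<1/2$, has $\lambda=2p$. All its online schedulers perform equally [4]. So a stack is optimal both with no lookahead and with unlimited lookahead. For large finite $d$, however, the decay bases are $\Theta(d(2p)^{2d})$ with a stack and $\Theta(d^2(2p)^{4d})$ without this restriction. As the tolerated overflow probability tends to zero, a stack needs $2\pm O(1/d)$ times as much space.

### 3.3 Tail Bounds for Reducible Systems

A *component* is a class of mutually reachable types. It is *branching* if it contains all types occurring in some rule $X\to\langle Y,Z\rangle$. Let $\lambda_*$ be the largest spectral radius of a restriction of $M$ to a branching component.

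**Theorem 3.5.** *Let $\Delta$ be subcritical. If it has a branching component, then*
$$\limsup_{k\to\infty}P_d(k)^{1/k}=\Theta(d^2\lambda_*^{4d}),\qquad \limsup_{k\to\infty}P^{df}_d(k)^{1/k}=\Theta(d\lambda_*^{2d}),$$
*and the same holds for the lower limits. Otherwise all these limits are $0$.*

*Proof sketch.* Use the schedulers above inside each component, and immediately complete any task that leaves the component. The lower bounds need only one component. ∎

## 4 Critical Systems

For critical systems we use the size of the horizon rather than its shape. Given a threshold $r$, call $v$ *heavy* if $|H(v)|\ge r$, and *light* otherwise. The *threshold scheduler* keeps the light tasks on a stack and executes its top element. It executes a heavy task only when the stack is empty. This is a two-level variant of the light-first idea of [4].

**Theorem 4.1.** *Let $\Delta$ be irreducible and critical. There are $c,C>0$ such that for all $k\ge C$:*

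1. *If $C\log\log k\le d\le\sqrt k$, then $\dfrac{c}{dk\log k}\le P_d(k)\le\dfrac{C}{dk\log k}$.*
2. *If $1\le d\le\sqrt k$, then $\dfrac{c}{dk}\le P^{df}_d(k)\le\dfrac{C}{dk}$.*

*The first upper bound holds for a threshold scheduler with $r=\Theta(d\log k)$, and the second for the longer-arm scheduler.*

*Proof sketch.* The total weighted size of the horizons in the pool is a martingale. Horizons much larger than $d\log k$ are too rare to matter. Horizons of size $cd\log k$ are frequent enough that the threshold scheduler can fill its pool with them. An overflow therefore corresponds to the martingale reaching order $dk\log k$. A depth-first scheduler, in contrast, accumulates one waiting task per $\Theta(d)$ generations, and so overflows when the tree reaches height of order $dk$. ∎

## 5 Conclusions

For every subcritical system we have determined, up to constant factors, how the optimal decay base depends on the lookahead, with and without a stack discipline. We have not determined these constants, nor whether the term $\log m$ in Theorem 3.1 is needed. For critical systems, the reducible case and lookaheads outside the ranges of Theorem 4.1 are left open. It would also be interesting to bound the number of inspected nodes instead of their depth.

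## A Proofs of Section 3

In Sections A.1–A.3 the system is irreducible and subcritical.

### A.1 Proof of the Upper Bound of Theorem 3.1

**Lemma A.1.** *Let $x$ and $x'$ be forks, where $x'$ descends from $xi$. Then their distance $h$ is at least $\ell_i(x)$.*

*Proof.* This is clear if $h\ge d$. Otherwise both children of $x'$ have descendants in $H(x)$, so the lca that defines $\ell_i(x)$ is an ancestor of $x'$. ∎

For a fork $y$, the *prong* on side $i$ consists of the path from $y$ to the lca that defines $\ell_i(y)$ and, if $\ell_i(y)<d$, one path through each child of this lca down to $H(y)$. It has $2d-\ell_i(y)$ edges, and its shape is determined by $\ell_i(y)$.

**Lemma A.2.** *Let $a,c>0$ and $e^{-ad}\le q\le1/2$. There is $C$, depending only on $a$ and $c$, with*
$$\sum_{n\ge0,\ j\ge1,\ n+j\ge k-3}q^ne^{-c2^j}\le C^dq^{k-\log d}.$$

*Proof.* Summing over $n$ gives at most $2q^{k-3}\sum_jq^{-j}e^{-c2^j}$. With $i=j-\log d$, the $j$-th term equals $q^{-\log d}\cdot q^{-i}e^{-cd2^i}$. The factors $q^{-i}e^{-cd2^i}$ with $i\le0$ sum to at most $2$. For $i>0$ they are at most $e^{d(ai-c2^i)}\le e^{d(C-i)}$. Finally, $q^{-3}\le e^{3ad}$. ∎

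Now consider the longest-span scheduler.

*Step 1: the pool at an overflow.* Between rounds the pool contains at most three non-forks, of which at most two are deep. Indeed, rule 3 leaves at most two non-forks, and rule 1 removes one. Rule 2 is applied only when no task is shallow, and it replaces a deep non-fork by at most two tasks, at most one of them deep.

Rules 2 and 3 never shrink the pool, so the maximal size occurs in a round of rule 1. Fix the start of any round of rule 1, and let $w$ be the chosen shallow task. Let $\mathcal Y$ be the set of forks in the pool other than the sibling of $w$, and put $n=|\mathcal Y|$. During the round the pool has size at most $n+3+S^{op}(t_w)$.

Let $E_{n,j}$ be the event that some round of rule 1 has $|\mathcal Y|=n$ and $S^{op}(t_w)\ge j$. We will show
$$\Pr[E_{n,j}]\le C^d\,(Cd^2\lambda^{4d})^n\,e^{-c2^j}.\tag{1}$$
Lemma A.2 then gives the upper bound if $q=Cd^2\lambda^{4d}\le1/2$. If $q>1/2$, the bound is trivial after doubling $C$.

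*Step 2: comparing spans.* Let $R$ be the union of the paths from the root to $\mathcal Y\cup\{w\}$. It has $n+1$ leaves and $n$ branch points.

The parent of $w$ is not a branch point. Since its execution only rule 1 has been applied, so the sibling of $w$, if there is one, is either still in the pool or completely executed. Thus each child of a branch point is an ancestor of a node of $\mathcal Y$ or a proper ancestor of $w$. All these nodes are deep, the latter because they were executed by rule 2 or 3. Hence every branch point of $R$ is a fork.

For a branch point $x$, let $h_0(x)$ and $h_1(x)$ be the distances to the next branch point or leaf of $R$ on the two sides, and let $h(x)$ be their sum. Let $x_1,\dots,x_p$ be the branch points on the path to $w$, from the top down. Lemma A.1 gives
$$h(x)\ge\mathrm{sp}(x)\qquad\text{for every branch point }x\ne x_p .$$

Let $R_i$ be the subtree of $R$ at the child of $x_i$ that does not lead to $w$. Let $r_i$ be the least span of a fork executed strictly after $x_i$ and before the present round, or $2d$ if there is none. Then $1\le r_1\le\dots\le r_p\le2d$. The branch points of $R_i$ have span at least $r_i$, and so does $x_{i+1}$ if $i<p$.

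We claim that every leaf $y$ of $R_i$ has $\mathrm{sp}(y)\le r_i$. Suppose not. Then $r_i<2d$, so there is a last fork $z$ of span $r_i$ executed after $x_i$ and before the present round. When $z$ was chosen, all other tasks were forks of span at most $r_i$. By the choice of $z$, they are all still in the pool. Neither $y$ nor $w$ is among them, so both descend from $z$. Hence $z$ is an ancestor of their lca $x_i$, although it was executed after $x_i$. This contradiction proves the claim.

Define $r(v)=r_i$ for the leaves and branch points $v$ of $R_i$. Put $r(x_i)=r_{i-1}$ for $1<i<p$, and $r(x_1)=r(x_p)=0$. For all branch points $x$ and all $y\in\mathcal Y$ we then have
$$h(x)\ge r(x),\qquad \mathrm{sp}(y)\le r(y),\qquad\sum_yr(y)-\sum_xr(x)\le4d.\tag{2}$$
For the last inequality, note that each $R_i$ has one more leaf than branch points. So all terms cancel, except for at most two of the $r_i$.

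*Step 3: counting witnesses.* Extend $R$ by both prongs of every $y\in\mathcal Y$. The result is a copy of a pattern with at most $4n$ branch points and a marked leaf $w$. Let $h_*$ be the distance from the root to the first branch point or leaf of $R$. By (2), the number of edges is
$$h_*+\sum_xh(x)+\sum_y\bigl(4d-\mathrm{sp}(y)\bigr)\ \ge\ 4d(n-1)+h_*+\sum_x\bigl(h(x)-r(x)\bigr)+\sum_y\bigl(r(y)-\mathrm{sp}(y)\bigr).$$

Once nodes with one child are suppressed, there are $\binom{2n}{n}\le4^n$ choices for the shape of $R$ with its marked leaf. For each of them there are at most $2^{n+2d}$ nondecreasing sequences $(r_i)$. These choices fix all values $r(v)$. The pattern is then determined by $h_*$, the pairs $(h_0(x),h_1(x))$, and the pairs $(\ell_0(y),\ell_1(y))$. For $0\le r\le2d$ we have
$$\sum_{\substack{h_0,h_1\ge1\\h_0+h_1\ge r}}\lambda^{h_0+h_1-r}\le Cd,\qquad\sum_{\substack{1\le\ell_0,\ell_1\le d\\ \ell_0+\ell_1\le r}}\lambda^{r-\ell_0-\ell_1}\le Cd .$$
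Apply Lemma 2.3 with the condition $S^{op}\ge j$ at the marked leaf, and use Proposition 2.1. This gives
$$\Pr[E_{n,j}]\le4^n\,2^{n+2d}\cdot UK^{4n}\,\frac{\lambda^{4d(n-1)}}{1-\lambda}\,(Cd)^{2n}\cdot Ce^{-c2^j},$$
which proves (1). ∎

### A.2 Proof of the Lower Bound of Theorem 3.1

**Lemma A.3.** *There are a positive multiple $g$ of $g_0$ and a constant $c>0$ with the following property. For every positive multiple $\ell$ of $g$ there are pairwise disjoint events $F_{\ell,b}$, for $b=g,2g,\dots,\ell$, such that:*

- *$F_{\ell,b}$ is determined by an $A$-tree up to depth $\ell$;*
- *on $F_{\ell,b}$ there are two $A$-nodes at depth $\ell$ whose lca has depth $\ell-b$;*
- *$\Pr_A[F_{\ell,b}]\ge c\lambda^{\ell+b}$.*

*Proof.* Let $N$ count the $A$-nodes at depth $n$, where $g_0$ divides $n$. Lemma 2.4 gives $\mathbb E_AN\ge c\lambda^n$. Lemma 2.3 gives
$$\mathbb E_AN^2\le U\lambda^n+2UK\sum_{b\ge1}\lambda^{n+b}\le C\lambda^n .$$
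By Cauchy–Schwarz, $\Pr_A[N>0]\ge c\lambda^n$.

For positive multiples $b\le\ell$ of $g_0$, let $G_{\ell,b}$ be the event that two nodes as in the second item exist. It occurs if the following happen in turn:

- there is an $A$-node at depth $\ell-b$;
- the leftmost such node has an $A$-descendant at distance $g_0$ on each of two sides;
- the leftmost such descendant on each side has an $A$-descendant at depth $\ell$.

Hence $\Pr_A[G_{\ell,b}]\ge c_1\lambda^{\ell+b}$, where $c_1$ does not depend on $g$.

Let $F_{\ell,b}$ be $G_{\ell,b}$ minus all $G_{\ell,b'}$ with $b'\in\{g,2g,\dots,\ell\}\setminus\{b\}$. Suppose that $G_{\ell,b}$ and such a $G_{\ell,b'}$ both hold. The two nodes witnessing $G_{\ell,b}$ span a tree with $\ell+b$ edges and one branch point. The lca witnessing $G_{\ell,b'}$ has a child outside this tree. So we can add a path that ends at depth $\ell$ and has $b''\ge g$ new edges. For each $b''$ this yields one of at most four patterns. By Lemma 2.3,
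$$\Pr_A[G_{\ell,b}\setminus F_{\ell,b}]\le\frac{4UK^2\lambda^{\ell+b+g}}{1-\lambda}.$$
For large $g$ this is at most $c_1\lambda^{\ell+b}/2$. ∎

*Traps.* Let $D$ be the least multiple of $4g$ exceeding $d$. Let $\Lambda$ be the set of multiples of $g$ strictly between $D/2$ and $D$. Then $|\Lambda|\ge D/(4g)$, and $\Lambda$ is invariant under $\ell\mapsto3D/2-\ell$.

For $\ell_0,\ell_1\in\Lambda$, an *$(\ell_0,\ell_1)$-trap* consists of a node $y$, its *top*, and four $A$-nodes at distance $D$ below $y$, its *tips*. We require that two tips descend from each child $yi$, and that their lca, the *joint* $y^i$, has distance $\ell_i$ from $y$.

We expose the family tree in stages. After each stage we hold some traps with pairwise incomparable tops, and everything is exposed except the proper descendants of their tips. Tips are always selected by a fixed rule that does not inspect their proper descendants. So, conditionally on the exposed part, the subtrees at the tips are independent $A$-trees.

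With probability at least $C^{-d}$ we obtain an initial $(3D/4,3D/4)$-trap. Indeed, a fixed finite choice of rules produces an $A$-node with an $A$-descendant at distance $g$ on each of two sides. It then suffices that both these descendants satisfy $F_{D-g,D/4}$.

A joint $y^i$ can be *extended* as follows. Let $\ell_0',\ell_1'\in\Lambda$, so that $g\le D-\ell'_e<\ell_i$ for $e=0,1$. The two tips of $y^i$ lie on different sides of it, at distance $D-\ell_i$. If for both $e$ the tip on side $e$ satisfies $F_{\ell_i,D-\ell_e'}$, then $y^i$ is the top of an $(\ell_0',\ell_1')$-trap. This has conditional probability at least
$$c\,\lambda^{2\ell_i+2D-\ell_0'-\ell_1'},\tag{3}$$
and the events for different pairs $(\ell_0',\ell_1')$ are disjoint.

*Forcing an overflow.* Fix any scheduler with lookahead $d$. We maintain three invariants:

- every trap has $\ell_0+\ell_1=3D/2$;
- no top has been executed;
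- the lca of any two distinct tops has been executed.

Run the scheduler until it selects a top $y$. Up to then it sees at most $d<D$ generations below any top, so its run is determined by the exposed part. Execute $y$, and try to extend both its joints to traps with $\ell_0'+\ell_1'=3D/2$. By (3), this succeeds with conditional probability at least
$$\prod_{i=0,1}c\,|\Lambda|\,\lambda^{2\ell_i+D/2}=c^2|\Lambda|^2\lambda^{4D}\ \ge\ q:=c'd^2\lambda^{4d},$$
for a constant $c'>0$. On success we replace the old trap by the two new ones, which preserves the invariants.

After $n-1$ successes there are $n$ tops, and by the invariants they descend from $n$ different tasks of the pool. Choose one tip of each trap. By Lemma 2.4, all chosen tips have $S^{op}\ge j$ with conditional probability at least $e^{-Cn2^j}$. In that case each of the $n$ tasks has $S^{op}\ge j$. The first of their subtrees to be completed occupies $j$ places at some moment when each of the others occupies at least one. Therefore
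$$P_d(n-1+j)\ge C^{-d}q^{n-1}e^{-Cn2^j}.$$

Take $j=\max\{1,\lfloor\log(d/m)\rfloor\}$ and $n=k+1-j$. Then $1\le n\le m+\log m+2\le4m$, and $n2^j\le2n+4d$. Since $C^{-d}\le q\le1$, the lower bound follows. ∎

### A.3 Proof of Theorem 3.3

*Upper bound.* Under the longer-arm scheduler, the maximal pool size occurs during the execution of some maximal shallow subtree $t_w$. The tasks outside $t_w$ are waiting children of proper ancestors of $w$. Ignore the sibling of $w$, and let $x_1,\dots,x_n$ be the parents of the remaining ones, from the top down. Then
$$S^\sigma\le n+1+S^{op}(t_w).\tag{4}$$
After each $x_i$ the scheduler continued with a deep child, so $x_i$ is a fork.

Let $a_i$ be the arm of $x_i$ on the waiting side. Let $h_i$ be the distance from $x_i$ to $x_{i+1}$, where $x_0$ is the root and $x_{n+1}=w$. The scheduling rule and Lemma A.1 give $h_i\ge a_i$ for $1\le i<n$. The path to $w$ and the prongs on the waiting sides form a pattern with at most $2n$ branch points and
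$$h_0+\sum_{i=1}^n(2d+h_i-a_i)$$
edges.

There are at most $(2d)^n$ choices of the sides and the $a_i$. The sums over the $h_i$ are geometric. Each contributes a constant factor, except that the sum over $h_n$ contributes at most $C\lambda^{-d}$. By Lemma 2.3 and Proposition 2.1, a copy with $S^{op}(t_w)\ge j$ exists with probability at most $C^d(Cd\lambda^{2d})^ne^{-c2^j}$. Now apply Lemma A.2 as in Section A.1.

*Lower bound.* Fix a depth-first scheduler with lookahead $d$. We maintain a single $(\ell,\ell)$-trap, starting with $\ell^{(0)}=3D/4$. Run the scheduler until it has executed the top $y$ and selected a child $yi$. Since $d+1\le D$, this choice is determined by the exposed part. Extend the joint $y^i$ to a trap with two equal parameters, and expose the rest of the old trap.

By (3), a given sequence $\ell^{(1)},\dots,\ell^{(n)}\in\Lambda$ of parameters is realized with conditional probability at least
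$$\prod_{i=1}^nc\,\lambda^{2\ell^{(i-1)}+2D-2\ell^{(i)}}\ge c^n\lambda^{2Dn+2D}.$$
The $|\Lambda|^n$ sequences give disjoint events. On each of them, $n$ tasks wait throughout the execution of the subtree of the last top.

Put $j=\lfloor\log d\rfloor+1$ and $n=k-j$, so that $0\le n\le m$. A given tip of the last trap has $S^{op}\ge j$ with probability at least $C^{-d}$, and then $S^\sigma\ge k$. Hence $P_d^{df}(k)\ge C^{-d}(cd\lambda^{2d})^n$. We may assume $cd\lambda^{2d}\le1$ for all $d$, and the claim follows. ∎

### A.4 Proof of Theorem 3.5

The *cluster* of a node consists of its descendants whose types lie in the same component as its own. It is distributed as a family tree of the system obtained by erasing all other types. For a branching component, this system is irreducible and subcritical. For any other component, the cluster is a path.

*Lower bounds.* Choose the rule $A\to\langle B,B'\rangle$ inside a branching component of spectral radius $\lambda_*$. Apply Lemmas 2.4 and A.3 to the cluster of the root of an $A$-tree. The trap arguments use only these lemmas and the reachability of $A$. So the lower bounds of Theorems 3.1 and 3.3 hold for $\Delta$, with $\lambda_*$ in place of $\lambda$.

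*Upper bounds.* Run the longest-span scheduler on the cluster of the root. Whenever children outside the cluster are created, complete them at once, recursively in the same way. This scheduler has lookahead $d$. Let $S'$ be the space used on the cluster alone, and let $T'$ be the size of the cluster. Then
$$S^\sigma\le S'+1+\max_vS^\sigma(t_v),$$
where $v$ ranges over the at most $2T'$ children outside the cluster, and an empty maximum is $0$.

Let $\rho=Cd^2\lambda_*^{4d}$, with $C$ large enough for Theorem 3.1 in every branching component. Put $\rho=0$ if there is no such component. We may assume $\rho<1$. Fix $\theta>1$ with $\theta\rho<1$.

We show that $\mathbb E_X\theta^{S^\sigma}<\infty$ for all $X$, by induction over the components from the bottom up. If $\phi$ bounds these expectations in the lower components, conditioning on the cluster gives
$$\mathbb E_X\theta^{S^\sigma}\le\mathbb E_X\bigl[\theta^{S'+1}(1+2\phi T')\bigr].$$
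By Theorem 3.1, or trivially if the cluster is a path, $\theta^{S'}$ has a finite moment of some order greater than $1$. The size of a subcritical family tree has an exponential tail [5], so $T'$ has all moments. By Hölder's inequality the right-hand side is finite.

Markov's inequality now gives $\limsup_k P_d(k)^{1/k}\le1/\theta$ for every such $\theta$, so this limit is at most $\rho$. Using the longer-arm scheduler on the clusters gives a depth-first scheduler, and the same argument applies with Theorem 3.3. ∎

## B Proofs of Section 4

Here $\Delta$ is irreducible and critical, so $Mu=u$. Let $N_h$ be the number of nodes at depth $h$. Note that $1/U\le\mathbb E_XN_h\le U$.

### B.1 Estimates for Critical Trees

Estimates of the following kind are classical; see [2, 9]. We prove them in the form needed, which includes periodic systems.

**Lemma B.1.** *For every type $X$ and every $h\ge1$:*

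- *(a) $\mathbb E_X[e^{cN_h/h}-1]\le1/h$. Hence $\mathbb E_XN_h^n\le n!\,(Ch)^n/h$ for all $n\ge1$.*
- *(b) $c/h\le\Pr_X[N_h>0]\le C/h$.*
- *(c) If $n\ge2$ is a power of two and $h\ge C\log n$, then $\Pr_X[N_h\ge cnh]\ge c^n/h$.*
- *(d) If a set of trees has probability at most $k^{-9}$ under every type, then it contains some subtree $t_v$ of an $X$-tree with probability at most $Ck^{-3}$.*

*Proof.* (a) A pattern with $n$ leaves, all at depth $h$, is determined by the depths of the lcas of consecutive leaves. So there are at most $h^{n-1}$ such patterns, and Lemma 2.3 gives $\mathbb E_X\binom{N_h}{n}\le K^nh^{n-1}$. For $x=1/(2Kh)$ it follows that $\mathbb E_X[(1+x)^{N_h}-1]\le1/h$. Finally, $1+x\ge e^{x/2}$.

(b) The lower bound follows from (a) and Cauchy–Schwarz. For the upper bound put $q_X(h)=\Pr_X[N_h>0]$. Then
$$q_X(h+1)=(Mq(h))_X-\sum_{X\xrightarrow{p}\langle Y,Z\rangle}p\,q_Y(h)q_Z(h).$$
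Irreducibility and monotonicity in $h$ give $q_X(h)\ge cq_Y(h)$ for all $X,Y$. Let $a_h$ be the scalar product of $q(h)$ with a positive left eigenvector of $M$. We obtain $a_{h+1}\le a_h-ca_h^2$, and so $1/a_{h+1}\ge1/a_h+c$.

(c) Let $g_X$ be the length of a walk from $X$ to $A$, and put $h'=\lfloor(h-g_X)/g_0\rfloor$. The hypothesis ensures $h'\ge\max\{ch,2\log n\}$. Call the depths $g_X+ig_0$ with $0\le i<h'$ *slots*.

Consider subdivisions of the complete binary tree with $n$ leaves, with an initial path allowed and all leaves at depth $h$. For $1\le i\le\log n$, reserve $\lceil h'/2^{i+1}\rceil$ consecutive slots for the $n/2^i$ branch points on the $i$-th level from the bottom. These windows fit disjointly in the required order, since their total size is at most $h'/2+\log n$. We obtain at least
$$\prod_i(h'/2^{i+1})^{n/2^i}\ge(h')^{n-1}8^{-n}$$
patterns.

For each pattern, count the copies whose branch points all use the rule $A\to\langle B,B'\rangle$. Their expected number is a product of $O(n)$ factors, one for each branch point and each connecting path. Each factor is bounded below by a constant, by Lemma 2.4 and, for the paths ending in leaves, by $\mathbb E_YN_i\ge1/U$. Hence, for a constant $0<c_1\le1$,
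$$\mathbb E_XN_h^n\ge n!\,\mathbb E_X\binom{N_h}{n}\ge\frac{(c_1nh)^n}{h}.$$
On the other hand, for $\eta=c_1^2/(2U)$,
$$\mathbb E_XN_h^n\le U(\eta nh)^{n-1}+\bigl(\mathbb E_XN_h^{2n}\cdot\Pr\nolimits_X[N_h\ge\eta nh]\bigr)^{1/2}.$$
The first term on the right is at most half of the lower bound. Now (a) yields the claim.

(d) By (b) and Markov's inequality for $N_0+\dots+N_{h-1}$, the tree has more than $h^2$ nodes with probability at most $C/h$. Given that the $i$-th node in breadth-first order exists and has type $Y$, its subtree is a $Y$-tree. So the probability in question is at most $C/h+h^2k^{-9}$. Take $h=k^3$. ∎

### B.2 Proof of Theorem 4.1, Part 1

For a node $z$, write $u_z$ for the entry of $u$ at its type. Define
$$W(v)=\sum_{z\in H(v)}u_z,\qquad W_i=\sum_{v\in s_i}W(v),$$
with $W_i=0$ once the pool is empty. Executing $v$ replaces the nodes of $H(v)$ in this sum by their children, which the scheduler has not yet seen. Since $Mu=u$, the sequence $(W_i)$ is a nonnegative martingale under every scheduler with lookahead $d$. Moreover, $\mathbb EW_1=u_{X_0}$ and $W_{i+1}\le2UW_i$.

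*Lower bound.* By Lemma B.1(a), we can choose $r=C_1d\log k$ so that $\Pr_X[W(\text{root})>r]\le k^{-9}$ for all $X$. Stop the martingale when it first reaches or exceeds $kr$. The stopped martingale is bounded, so optional stopping gives
$$1\le\mathbb E[W_1;\,W_1\ge kr]+2Ukr\Pr[\sup\nolimits_iW_i\ge kr].$$
The first term is at most $\mathbb EW_1^2/(kr)\le Cd/(kr)\le1/2$ for large $k$. Hence $\Pr[\sup_iW_i\ge kr]\ge1/(4Ukr)$.

On this event $S^\sigma\ge k$, unless some node has $W(v)>r$. By Lemma B.1(d) and $d\le\sqrt k$,
$$\Pr[S^\sigma\ge k]\ge\frac1{4Ukr}-\frac C{k^3}\ge\frac c{dk\log k}.$$

*Upper bound.* Let $c_2<1$ be a constant that can serve as $c$ in Lemma B.1(c). Let $n$ be the largest power of two with $c_2^n\ge k^{-1/4}$. For large $k$ we have $n\ge2$ and $n=\Theta(\log k)$, so the hypothesis on $d$ lets us apply that lemma with $h=d$. Use the threshold $r=c_2nd$.

If the pool ever contains $k/2$ heavy tasks, then $\sup_iW_i\ge kr/2$. By the maximal inequality this has probability at most $2U/(kr)\le C/(dk\log k)$.

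Suppose instead that the stack contains $k/2$ light tasks. They all descend, through light nodes, from the last executed heavy task, or from the root if there is none. Each of them except the top one is a child of a different ancestor of the top one. For large $k$, the tree therefore contains a downward path of light nodes with at least $k/3$ edges.

Lemma B.1(c) gives $\mathbb E_X[W(\text{root});\text{root heavy}]\ge rc_2^n/d\ge ck^{-1/4}$. Hence, for some $\varepsilon\geq ck^{-1/4}$,
$$\mathbb E_X[W(\text{root});\text{root light}]\le(1-\varepsilon)u_X\qquad\text{for all }X.$$
Consider the nodes at depth $jd$ whose ancestors at depths $0,d,\dots,(j-1)d$ are light. By induction on $j$, their expected total $u$-weight is at most $(1-\varepsilon)^ju_X$.

Take $j=\lfloor k/(3d)\rfloor\ge\lfloor\sqrt k/3\rfloor$. A light path as above starts at the root with probability at most $Ue^{-ck^{1/4}}\le k^{-9}$. By Lemma B.1(d), such a path starts somewhere in the tree with probability at most $Ck^{-3}$. Adding the two cases proves the bound. ∎

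### B.3 Proof of Theorem 4.1, Part 2

*Upper bound.* Inequality (4) holds for every tree, and a shallow subtree has $S^{op}\le d$. So for large $k$, an overflow of the longer-arm scheduler implies that some downward path contains $n=\lceil k/2\rceil$ forks. Let $h=\lceil\eta dk\rceil$ for a small constant $\eta>0$. By Lemma B.1(b), $\Pr[N_h>0]\le C/h$.

If $N_h=0$, the path through these forks, together with their children, is a copy of one of at most $2^n\binom hn$ patterns. Each child off the path has descendants at distance $d-1$, an event of probability at most $C/d$. By Lemma 2.3, the total probability is at most
$$U\,2^n\binom hn\left(\frac{KC}{d}\right)^n\le U\left(\frac{2eKCh}{nd}\right)^n\le U2^{-n},$$
provided $\eta$ is small and $k$ is large. Thus $\Pr[S^\sigma\ge k]\le C/(dk)$.

*Lower bound.* Since $P_d^{df}(k)$ is nonincreasing in $d$, we may assume that $d$ exceeds a large constant. Let $\omega(z)$ be the number of other tasks in the pool when $z$ is executed, and let $|z|$ be the depth of $z$. We claim that there is a constant $\kappa<1$ such that every depth-first scheduler with lookahead $d$ satisfies
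$$\mathbb E_X\sum_{|z|=2dj}u_z2^{-\omega(z)}\le\kappa^ju_X\qquad\text{for all }X\text{ and }j\ge0.\tag{5}$$

Apply Lemma B.1(c) with $n=2$. With probability at least $c/d$ there are at least $cd\ge2$ nodes $x$ at depth $d$. Given the first $d$ generations, each of them independently has $W(x)\ge cd$ with probability at least $c/d$. So two of them do with probability bounded below by a constant. The second largest value of $W(x)$ at depth $d$, taken as $0$ if it does not exist, therefore has expectation at least a positive constant.

Among the nodes at depth $d$, only the last one executed can have $\omega(x)=0$. As $\mathbb E_X\sum_{|x|=d}W(x)=u_X$, we obtain a constant $\kappa<1$ with
$$\mathbb E_X\sum_{|x|=d}2^{-\omega(x)}W(x)\le\kappa u_X.\tag{6}$$

We prove (5) by induction on $j$, the case $j=0$ being trivial. Let $y$ be a node at depth $2d$, and let $x$ be its ancestor at depth $d$. For every descendant $z$ of $y$ we have $\omega(z)\ge\omega(x)+\omega_y(z)$, where $\omega_y$ counts only tasks in $t_y$.

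Condition on the whole tree except the proper descendants of $y$. This determines $\omega(x)$, because these descendants are still invisible when $x$ is selected. Under this conditioning, the scheduler acts on $t_y$ as a depth-first scheduler with lookahead $d$. By the induction hypothesis, the descendants of $y$ contribute at most $2^{-\omega(x)}\kappa^ju_y$ in conditional expectation to the sum for $j+1$. Summing over $y$ and using (6) proves (5).

By (5), the probability that some node at depth $2dj$ has $\omega(z)<k$ is at most $U2^k\kappa^j$. Choose $j=\Theta(k)$ with $\kappa^j\le4^{-k}$. By Lemma B.1(b), for large $k$ and $d\le\sqrt k$,
$$\Pr[S^\sigma\ge k]\ge\Pr[N_{2dj}>0]-U2^{-k}\ge\frac c{dk}.\qquad∎$$
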